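# When a Rougher Source Helps: Minimax Transfer Learning with Piecewise Polynomial Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase transfer algorithms learn a source model and then an offset, and their risk bounds add the errors of the two phases. Such bounds promise nothing when the source is harder to learn than the target because the offset is rough. We determine the minimax rate, up to logarithms, when the target lies in a Sobolev space on $[0,1]^d$ and the offset is a polynomial of degree less than $r$ on each of $L$ unknown cells. The source can help far beyond the point where the offset is learnable from target data, and the two sample sizes multiply. For piecewise constant offsets in the plane, the offset costs $L/\sqrt{n_Sn_T}$ rather than $L/n_T$. We also determine the price of receiving only an accurate source hypothesis in place of the source data. It is at most logarithmic when $d\le 2r$, and for dyadic partitions it can be polynomial whenever $d>2r$. For these partitions and $d>3r$, a source that cannot be estimated consistently can still improve the target rate polynomially. All rates are attained without knowing the smoothness, the degree or the number of cells.

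## 1 Introduction

When target labels are scarce, a common remedy is to train a model on a related source task and correct it with the target sample. Hypothesis transfer learning (HTL) does this with access to the trained source model only (Kuzborskij and Orabona, 2013; Du et al., 2017). Lin and Reimherr (2024) studied HTL when the source and target share one Sobolev smoothness and their offset has a higher one. Their bound is a source error plus an offset error. They closed by asking when transfer is useful if the source is rougher than the target.

Rough sources arise when cheap measurements of a smooth quantity carry calibration errors that change across unrecorded regions. With $L$ regions, the additive bound is $L/n_S+L/n_T$. Once $L$ is large enough to make the source harder to learn than a smooth function, this bound is no better than the target-only rate. Yet the source and target have the same high-order derivatives inside each region. The difficulty is that the regions are unknown, and many undetectable jumps can imitate a smooth trend. This leads to the following question:

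> *How much does a rougher source tell us about a smooth target, and how much of that survives in an accurate source hypothesis?*

**Main contributions.** We answer both parts for piecewise polynomial offsets.

We find the minimax rate of HTL in every dimension, for every degree and for arbitrary shape-regular convex partitions (Theorem 1). No lower bound on jump sizes or cell sizes is assumed. The rate contains a product of powers of $n_S$ and $n_T$. When $d\le2r$, we prove that the full source sample cannot improve it beyond logarithms.

When $d>2r$, we find the minimax rate with the source sample for dyadic partitions (Theorem 2). It can be polynomially faster than the rate of every procedure that relies only on the $L_2$ accuracy of a source hypothesis. Together the two theorems give the number of cells at which the source stops helping (Corollary 1).

The rates are attained by an estimator that transfers derivatives of the source. Validation makes it adaptive (Theorem 3).

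### 1.1 Related Literature

**Transfer Learning:** Smooth offsets are treated by Wang et al. (2016), Du et al. (2017) and Lin and Reimherr (2024, 2025), and sparse offsets in linear models by Bastani (2021) and Li et al. (2022). Cai and Pu (2024) allow different source and target smoothness, with an offset close to a single polynomial. Reeve et al. (2021) and Halconruy et al. (2026) let the relation between the tasks vary over a partition, and pay for each cell with target samples. Zhou (2026) studies regression assisted by a black-box predictor. Rates faster than either sample gives alone appear in Hanneke and Kpotufe (2024) and, under covariate shift, in Zamolodtchikov (2026) and Xiang et al. (2026). Our rates occur even when both designs are uniform.

**Smooth Signals with Jumps and Sparse Contamination:** Pein (2021) separates change points from a smooth disturbance in one sample. Our estimator uses multiresolution residual constraints in the manner of Nemirovski (2000). Its analysis uses local approximation in $L_\tau$, including $\tau<1$, as in DeVore and Popov (1988). The lower bounds use moment matching (Lepski et al., 1999). That sparse contamination can hide a small Gaussian shift is known from estimation of the null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024). Our definition of the risk of HTL follows the structure-agnostic viewpoint of Balakrishnan et al. (2023).

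## 2 Preliminaries

**Problem Formulation.** We observe independent samples
$$y_{p,i}=f_p(x_{p,i})+\epsilon_{p,i},\qquad i\le n_p,\quad p\in\{T,S\},$$
with $n_S\ge n_T\ge2$ and standard Gaussian noise. The covariates have known densities $\mu_p$ on $[0,1]^d$, bounded away from zero and infinity. Excess risk is therefore equivalent to squared error in the Lebesgue $L_2$ norm $\|\cdot\|$.

Fix an integer $M$. Throughout, $d/2<m\le M$ is real and $1\le r\le M$ is an integer. Put
$$\rho=n_S/n_T,\qquad k_p=n_p^{d/(2m+d)},\qquad J=\lceil\log_2(4n_S)\rceil .$$
We write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le J^Cb$. The two-sided versions are $\asymp$ and $\approx$. Constants depend only on $d$, $M$, the density bounds and the constant $c_0$ below.

**Non-Transfer Scenario.** With target data alone, the minimax rate over the unit ball of $H^m$ is the classical one (Stone, 1982):
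$$\varepsilon_T=n_T^{-2m/(2m+d)}=k_T/n_T .$$

**Model Assumptions.** Let $\mathcal P_a$ denote the polynomials of degree less than $a$ in each variable. Fix $0<c_0\le1/(2\sqrt d)$.

**Assumption 1 (Smooth Target).** $\|f_T\|_{H^m}\le1$, and $\|f_T\|_\infty,\|f_S\|_\infty\le1$.

**Assumption 2 (Piecewise Polynomial Offset).** There is a partition of $[0,1]^d$ into at most $L$ convex cells, on each of which $f_S-f_T\in\mathcal P_r$. Each cell contains a ball whose radius is $c_0$ times the diameter of the cell.

Let $\Theta_{\rm reg}$ be the set of such pairs $(f_T,f_S)$. For $d=1$ it allows arbitrary change points. Let $\Theta_{\rm dy}\subset\Theta_{\rm reg}$ be the subset whose cells are dyadic cubes, of arbitrary and unequal sizes.

**Assumption 3 (Rough Source).** $L\ge k_S$.

Assouad's lemma on a regular grid shows that $f_S$ cannot be estimated faster than $\min\{1,L/n_S\}$. Assumption 3 says that this is at least the rate $k_S/n_S$ of a smooth source.

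**Transfer Learning Framework.** Let $\mathcal D_p$ be the two samples. We compare
$$\mathcal R_{\rm data}(\Theta)=\inf_{\hat f}\sup_{\Theta}\mathbb E\|\hat f(\mathcal D_T,\mathcal D_S)-f_T\|^2,$$
$$\mathcal R_{\rm hyp}(\Theta)=\inf_{\hat f}\sup_{\Theta}\ \sup_{h:\,\|h-f_S\|^2\le L/n_S}\mathbb E\|\hat f(\mathcal D_T,h)-f_T\|^2 .$$
In the second problem the learner receives a source hypothesis $h$ with the best order of accuracy that could be guaranteed, and knows nothing else about it.

## 3 What a Rough Source Reveals about the Target

For a dyadic cube $Q$ of side $s_Q$, let $P_Q$ and $\Pi_Q$ be the $L_2(Q)$ projections onto $\mathcal P_M$ and $\mathcal P_r$. Define
$$\mathsf Dg=(\partial_1^rg,\dots,\partial_d^rg),\qquad \frac1\tau=\frac12+\frac rd .$$
In this section, $g$ stands for the difference of two candidate targets and $z$ for the difference of their sources. The first result says that similar sources force similar target derivatives.

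**Proposition 1.** Let $m\ge r$, $L\ge k_S$ and $\|g\|_{H^m}\le2$. Let $z=g+\zeta$, where $\zeta$ is a difference of two offsets satisfying Assumption 2. Suppose that $\|z\|^2\lessapprox L/n_S$, or that $\|P_Qz\|^2\lessapprox1/n_S$ for all dyadic $Q$. Then
$$\|\mathsf Dg\|_\tau\lessapprox L^{1/\tau}n_S^{-1/2}.$$

The second result combines this with the local information in the target sample.

**Proposition 2.** Let $m\ge r$, $\|g\|_{H^m}\le2$, and $\|P_Qg\|\le\lambda$ for all dyadic $Q$. For every $k>0$ and $t\in(0,1]$,
$$\|g\|\lessapprox\lambda\sqrt{k+1}+\frac1{n_S}+\begin{cases}k^{-r/d}\|\mathsf Dg\|_\tau,&d\ge2r,\\[2pt] t^{1-1/\tau}k^{-r/d}\|\mathsf Dg\|_\tau+t^{m-r+1/2}k^{-m/d},&d<2r.\end{cases}$$

For $d<2r$ we have $\tau<1$, and a steep transition contributes little to $\|\mathsf Dg\|_\tau$. Only smoothness limits such transitions. The parameter $t$ is their relative width.

The source sample contains further information, obtained by averaging derivative estimates over many small cubes. For a dyadic cube $I$, let $W_I$ be the space of functions on $I$ that lie in $\mathcal P_r$ on each child of $I$ and are orthogonal to $\mathcal P_r$. Fix an orthonormal basis of each $W_I$. By Appendix A, each basis function $\psi\in W_I$ has a vector field $\Phi_\psi$ with
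$$\langle g,\psi\rangle=\int_I\Phi_\psi\cdot\mathsf Dg\quad(g\in H^r),\qquad\|\Phi_\psi\|_\infty\lesssim s_I^{\,r-d/2}.\tag{1}$$
For a dyadic length $s\le s_I$, define $w_{\psi,s}\in L_2(I)$ by
$$\langle v,w_{\psi,s}\rangle=\sum_{Q\subset I,\ s_Q=s}\int_Q\Phi_\psi\cdot\mathsf DP_Qv\qquad(v\in L_2).\tag{2}$$
A cube on which $v\in\mathcal P_r$ contributes nothing to (2). Let $\mathcal W$ consist of the functions $(s/s_I)^rw_{\psi,s}$ with $|I|>1/k_S$ and $s\ge2^{-J}$.

## 4 Derivative Transfer Learning

Let $\mathcal A_p$ be the union of orthonormal bases of $\mathcal P_M$ on the dyadic cubes of volume at least $1/n_p$. For a large constant $C_0$, put
$$Y_p(\phi)=\frac1{n_p}\sum_{i=1}^{n_p}\frac{y_{p,i}\,\phi(x_{p,i})}{\mu_p(x_{p,i})},\qquad\lambda_p=\frac{C_0J}{\sqrt{n_p}} .$$

**Algorithm 1 (Derivative Transfer).**

*Input:* $\mathcal D_T$, either $\mathcal D_S$ or $h$, and a countable $L_2$-dense list of pairs $(\tilde f_T,\tilde f_S)\in\Theta$.

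1. Given $\mathcal D_S$, keep the pairs with $|Y_S(\phi)-\langle\tilde f_S,\phi\rangle|\le\lambda_S$ for all $\phi\in\mathcal A_S\cup\mathcal W$. Given $h$, keep those with $\|\tilde f_S-h\|\le\sqrt L\,\lambda_S$.
2. Of these, keep the pairs with $|Y_T(\phi)-\langle\tilde f_T,\phi\rangle|\le\lambda_T$ for all $\phi\in\mathcal A_T$.
3. Return $\tilde f_T$ from the first remaining pair, or $0$ if there is none.

### 4.1 Theoretical Analysis

Let $L_{\rm hyp}=k_T\,\rho^{d/(2r+d)}$. If $L\ge L_{\rm hyp}$, put $\Psi_{\rm hyp}=\varepsilon_T$. Otherwise Assumption 3 forces $m>r$, and we put
$$\Psi_{\rm hyp}=\frac1{n_T}+\varepsilon_T\Big(\frac L{L_{\rm hyp}}\Big)^{\kappa},\qquad\frac1\kappa=1+\frac{(2r-d)_+\,(2m+d)}{d\,(2r+d)(2m-2r+1)} .$$
For $d\ge2r$, the second term of $\Psi_{\rm hyp}$ equals $L\,n_S^{-d/(2r+d)}n_T^{-2r/(2r+d)}$.

**Theorem 1 (Rate of Hypothesis Transfer).** Under Assumption 3, let $\Theta$ be $\Theta_{\rm reg}$ or $\Theta_{\rm dy}$.

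1. (**Lower bound**) $\mathcal R_{\rm hyp}(\Theta)\gtrapprox\Psi_{\rm hyp}$. If $d\le2r$, then also $\mathcal R_{\rm data}(\Theta)\gtrapprox\Psi_{\rm hyp}$.
2. (**Upper bound**) With either input, Algorithm 1 has risk $\lessapprox\Psi_{\rm hyp}$ uniformly over $\Theta$.

For $d>2r$, define
$$\Gamma(k)=\min\Big\{\frac{L^2}{k^2},\ \frac Lk\sqrt{\frac{n_S}k}\Big\}^{2r/d},\qquad \Psi_{\rm data}=\frac1{n_T}+\max_{1\le k\le k_S}\min\Big\{\frac k{n_T},\ k^{-2m/d},\ \frac{k\,\Gamma(k)}{n_S}\Big\},$$
where the maximum is over real $k$.

**Theorem 2 (Rate with Source Data).** Under Assumption 3, let $d>2r$.

1. (**Lower bound**) $\mathcal R_{\rm data}(\Theta_{\rm dy})\gtrapprox\Psi_{\rm data}$.
2. (**Upper bound**) Given $\mathcal D_S$, Algorithm 1 has risk $\lessapprox\Psi_{\rm data}$ uniformly over $\Theta_{\rm dy}$.

For piecewise constant offsets ($r=1$) and $m>1$, the minimax risk over $\Theta_{\rm dy}$ is $\approx1/n_T+\min\{\varepsilon_T,X\}$, with $X$ as follows. The additive bound corresponds to $X=L/n_T$.

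| $d$ | $X$ with a source hypothesis | $X$ with source data |
|---|---|---|
| 1 | $(L^3/n_S)^{\frac{2m-1}{8m-2}}\,n_T^{-\frac{3m-1}{4m-1}}$ | the same |
| 2 | $L/\sqrt{n_Sn_T}$ | the same |
| 3 | $L\,n_S^{-3/5}n_T^{-2/5}$ | $\min\{L\,n_S^{-3/4}n_T^{-1/4},\ (L/n_S)^{2/3}\}$ |

**Corollary 1.** Consider $\Theta_{\rm dy}$. Put $L_*=L_{\rm hyp}$ if $d\le2r$, and otherwise
$$L_*=k_T\max\big\{\rho^{d/(4r)},\ \rho^{d/(2r)}\sqrt{k_T/n_S}\big\}.$$

1. (**When the source helps**) Let $L\ge k_S$. If $L\ge L_*$, then $\mathcal R_{\rm data}\approx\varepsilon_T$. If $L<L_*$, then $\mathcal R_{\rm data}\lessapprox1/n_T+\varepsilon_T(L/L_*)^c$ for a constant $c>0$.
2. (**The price of a hypothesis**) If $d>2r$ and $L=L_{\rm hyp}$, then $\mathcal R_{\rm hyp}\approx\varepsilon_T$, whereas $\mathcal R_{\rm data}\lessapprox1/n_T+\varepsilon_T\rho^{-c}$ for a constant $c>0$.
3. (**Cells at no cost**) If $d\ge4r$, then $\mathcal R_{\rm data}\approx1/n_T+n_S^{-2m/(2m+d)}$ for all $1\le L\le k_S$.
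4. (**An unlearnable source**) If $d>3r$ and $L=n_S$, then no estimator of $f_S$ is uniformly consistent, yet
$$\mathcal R_{\rm data}\lessapprox\frac1{n_T}+n_S^{-\frac{2m(d-3r)}{d(2m+d-3r)}} .$$

**Remark 1.** The transition at $d=2r$ has a simple origin. A smooth bump that is barely visible in the target sample has about $2^{jd}$ coefficients at depth $j$. In units of source noise, each has size $\sqrt\rho\,2^{-j(r+d/2)}$. A sparse random offset can hide a coefficient of size $\theta<1$ by altering it with probability about $\theta$. For $d\le2r$, hiding all the small coefficients costs about as much as cancelling the large ones. For $d>2r$ it costs polynomially more, and the statistics (2) exploit this.

**Theorem 3 (Adaptive Rate).** For each type of input, one estimator attains the corresponding upper bounds of Theorems 1 and 2 simultaneously over both classes and all $d/2<m\le M$, $r\le M$ and $L\ge k_S$.

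## 5 Discussion

A rough source can be useful even when its offset is harder to learn than the target. Its value depends on how well piecewise polynomials can imitate smooth functions, and it is not always captured by the accuracy of a source model.

Several questions remain. We have not determined the logarithmic factors. The marginals are assumed known, and we make no claim that Algorithm 1 is computationally efficient. For non-dyadic partitions with $d>2r$, we know only that $\mathcal R_{\rm data}$ lies between $\Psi_{\rm data}$ and $\Psi_{\rm hyp}$, up to logarithms. For $d<4r$, the range $L<k_S$, where the source is no harder to learn than a smooth function, is not settled here.

# Appendix

## A Notation and Basic Facts

The $H^m$ norm is the smallest norm of an extension to $\mathbb R^d$, with Fourier weight $(1+|\omega|^2)^m$. We write $\|\cdot\|_{q,Q}$ for the $L_q(Q)$ norm or quasi-norm. The dyadic cubes of side $2^{-j}$ form level $j$, denoted $\mathcal C_j$. Let $\Pi_j=\sum_{Q\in\mathcal C_j}\Pi_Q$, and let $\Delta_I$ be the projection onto $W_I$. Then $\Pi_j$ is the orthogonal sum of $\Pi_0$ and the $\Delta_I$ at levels below $j$. Note that $|Q|^{1/\tau-1/2}=s_Q^r$.

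For $p\in\mathcal P_M$, finite dimensionality and scaling give
$$s_Q^r\|\mathsf Dp\|_{2,Q}\lesssim\|p\|_{2,Q}\asymp|Q|^{1/2-1/q}\|p\|_{q,Q},\qquad q\in\{\tau,1,\infty\}.\tag{3}$$
The operator $\Pi_Q$ is a product of one-dimensional projections, each bounded on $L_q$. Telescoping and Taylor's formula give
$$\|g-\Pi_Qg\|_{q,Q}\lesssim s_Q^r\|\mathsf Dg\|_{q,Q},\qquad1\le q\le\infty.\tag{4}$$
For a unit $\psi\in W_I$, (4) implies $|\langle g,\psi\rangle|\lesssim s_I^{r-d/2}\|\mathsf Dg\|_{1,I}$. The Hahn–Banach theorem then yields (1).

Put $\beta_Q=\|g-P_Qg\|_{2,Q}+s_Q^r\|\mathsf D(g-P_Qg)\|_{2,Q}$. For $r\le m\le M$,
$$\sum_{Q\in\mathcal C_j}\beta_Q^2\lesssim2^{-2jm}\|g\|_{H^m}^2.\tag{5}$$
For $m=r$ and $m=M$ this is the lemma of Bramble and Hilbert (1970). For intermediate $m$, split an extension of $g$ at frequency $2^j$ and apply these two cases. The same argument bounds the first summand of $\beta_Q$ for all $0\le m\le M$. By (3), for every $p\in\mathcal P_r$,
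$$\|\mathsf Dg\|_{\tau,Q}\le s_Q^r\|\mathsf Dg\|_{2,Q}\lesssim\|P_Qg+p\|_{2,Q}+\beta_Q.\tag{6}$$

Both halves of Theorem 1 use the same parameters $(k,t)$. If $L\ge L_{\rm hyp}$, take $k=k_T$ and $t=1$. Otherwise take $k=k_T(L/L_{\rm hyp})^\kappa$, with $t=1$ if $d\ge2r$ and
$$t^{2m-2r+1}=k^{1+2m/d}/n_T\qquad\text{if }d<2r.\tag{7}$$
In all cases $t\le1$, and substitution gives
$$\Psi_{\rm hyp}\asymp\frac{k+1}{n_T},\qquad k\,\rho^{\tau/2}t^{1-\tau}=\min\{L,L_{\rm hyp}\}.\tag{8}$$

## B Results on Derivative Information

### B.1 Proof of Proposition 1

Start from the unit cube. Split a cube $Q$ of level below $J$ whenever $s_Q>L^{-1/d}$, or $Q$ meets a cell of either partition with diameter less than $s_Q$. Each cell causes at most $2^d$ splits per level, so there are $\lesssim LJ$ leaves.

Consider a leaf $Q$ of level below $J$. Every cell meeting $Q$ has diameter at least $s_Q$. Shrinking such a cell about one of its points in $Q$ shows that it contains a ball of radius $c_0s_Q$ within distance $s_Q$ of $Q$. Hence only a bounded number of cells meet $Q$.

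It follows that the intersection of $Q$ with one cell from each partition has volume $\gtrsim|Q|$ for some choice of cells. This intersection is convex, so it contains a dyadic cube $Q'$ with $s_{Q'}\gtrsim s_Q$. On $Q'$, the function $\zeta$ equals some $p\in\mathcal P_r$. Equivalence of norms on polynomials gives
$$\|P_Qg+p\|_{2,Q}\lesssim\|P_Qg+p\|_{2,Q'}\le\|P_{Q'}z\|+\beta_Q .$$
By (6), $\|\mathsf Dg\|_{\tau,Q}\lesssim\|P_{Q'}z\|+\beta_Q$. For leaves at level $J$ we use $\|\mathsf Dg\|_{\tau,Q}\le2^{-J}\|\mathsf Dg\|_{2,Q}$.

The cubes $Q'$ are disjoint, so either hypothesis gives $\sum\|P_{Q'}z\|^2\lessapprox L/n_S$. Summing (5) over the levels with side at most $L^{-1/d}$ gives $\sum\beta_Q^2\lesssim L^{-2m/d}\le L/n_S$. Thus $\sum_{\rm leaves}\|\mathsf Dg\|_{\tau,Q}^2\lessapprox L/n_S$. Hölder's inequality over the leaves finishes the proof. ∎

### B.2 Proof of Proposition 2

Let $p_I\in\mathcal P_r$ be a best $L_\tau(I)$ approximation to $g$, and put $e_I=s_I^{-r}\|g-p_I\|_{\tau,I}$. If $\tau\ge1$, then (4) gives $e_I\lesssim\|\mathsf Dg\|_{\tau,I}$. The following lemma covers the other case.

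**Lemma 1.** If $\tau<1$ and $t\le1$ is a power of two, then
$$e_I\lesssim t^{1-1/\tau}\|\mathsf Dg\|_{\tau,I}+t^{1/2-r}\Big(\sum_{Q\subset I,\ s_Q=ts_I}\beta_Q^2\Big)^{1/2}.$$

*Proof.* All terms scale alike, so take $I=[0,1]^d$. Let $G_i=\int_0^1|\partial_i^rg|\,dx_i$. On each axis independently, draw one uniform node from each of $r$ fixed, separated intervals. Let $T_i$ be Lagrange interpolation at these nodes in the variable $x_i$.

Taylor's formula gives $|g-T_ig|\lesssim G_i$. Also $\mathbb E\|T_iv\|_\tau^\tau\lesssim\|v\|_\tau^\tau$ for each fixed $v$, because the Lagrange polynomials are bounded. Since $g-T_1\cdots T_dg=\sum_iT_1\cdots T_{i-1}(g-T_ig)$, we obtain $e_I\lesssim\sum_i\|G_i\|_\tau$.

Fix $i$ and put $v=\partial_i^rg$. On a cube $Q$ of side $t$, applying (3) to $\partial_i^rP_Qg$ gives
$$\|v\|_{2,Q}\lesssim t^{-r}(\|v\|_{\tau,Q}+\beta_Q).$$
Group these cubes into $t^{1-d}$ columns $A$ parallel to axis $i$, and put $\beta_A^2=\sum_{Q\subset A}\beta_Q^2$. Since $\tau\le2$, the same inequality holds with $A$ in place of $Q$. Interpolation between $L_\tau$ and $L_2$, followed by Young's inequality, gives
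$$\|v\|_{1,A}\le t^{d-d/\tau}\|v\|_{\tau,A}+t^{d/2}\|v\|_{2,A}\lesssim t^{d/2-r}(\|v\|_{\tau,A}+\beta_A).$$
By Jensen's inequality on the base of each column,
$$\|G_i\|_\tau^\tau\le\sum_At^{d-1}\big(t^{1-d}\|v\|_{1,A}\big)^\tau\lesssim t^{\tau-1}\Big(\|v\|_\tau^\tau+\sum_A\beta_A^\tau\Big).$$
Finally, $(\sum_A\beta_A^\tau)^{1/\tau}\le t^{-(d-1)r/d}(\sum_A\beta_A^2)^{1/2}$, and $1-1/\tau-(d-1)r/d=1/2-r$. ∎

We now prove the proposition. We may round $t$ to a power of two. At each level, mark the $\lceil k\rceil$ cubes with the largest $\|\mathsf Dg\|_{\tau,I}$, or all cubes if there are fewer. An unmarked cube has $s_I\le k^{-1/d}$ and $\|\mathsf Dg\|_{\tau,I}\le k^{-1/\tau}\|\mathsf Dg\|_\tau$. Over the unmarked cubes of one level, therefore,
$$\sum\|\mathsf Dg\|_{\tau,I}^2\le k^{-2r/d}\|\mathsf Dg\|_\tau^2 .$$
By (4), Lemma 1 and (5), these cubes satisfy $(\sum e_I^2)^{1/2}\lesssim U$, where $U$ is the case-dependent term in the proposition.

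Put $g_j=\sum_{I\in\mathcal C_j}p_I\mathbf 1_I$, and let $I^+$ be the parent of $I$. By (3),
$$\|p_I-p_{I^+}\|_{2,I}\lesssim e_I+e_{I^+}\lesssim\|g\|_{2,I^+}.$$
Split $\langle g,g_j-g_{j-1}\rangle$ over $I\in\mathcal C_j$. There are $\lesssim k+1$ cubes that are marked or have a marked parent. Since $\|P_Ig\|\le\lambda$, they contribute $\lesssim\lambda\sqrt{k+1}\,\|g\|$. The remaining cubes contribute $\lesssim U\|g\|$ by Cauchy–Schwarz. Similarly, $|\langle g,g_0\rangle|\lesssim\lambda\|g\|$.

By (3) and optimality of $p_I$, we have $\|g-p_I\|_{2,I}\lesssim\|g-\Pi_Ig\|_{2,I}$. Hence (4) gives $\|g-g_J\|\lesssim2^{-J}\le1/n_S$. Summing over $j\le J$,
$$\|g\|^2\lesssim\big\{J(\lambda\sqrt{k+1}+U)+1/n_S\big\}\|g\| .\qquad∎$$

## C Transfer Learning Results

### C.1 Proof of the Lower Bounds

It suffices to treat $\Theta_{\rm dy}$. Taking $f_S=h=0$ and $f_T=\pm c/\sqrt{n_T}$ shows that both risks are $\gtrsim1/n_T$.

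**Lemma 2.** For $|\theta|\le1$ and an integer $q\ge1$, there are random variables $Z_\pm\in[-1,1]$ with $\mathbb P(Z_\pm\ne\pm\theta)\le q^2|\theta|$ such that
$$\mathrm{TV}(Z_+v+\xi,\ Z_-v+\xi)\le2^{(1-q)/2}.$$
Here $v$ is any vector of Euclidean norm at most one, and $\xi$ is an independent standard Gaussian vector.

*Proof.* Markov's inequality states that $\|p'\|_\infty\le q^2\|p\|_\infty$ on $[-1,1]$ for polynomials of degree at most $q$. By Hahn–Banach, the functional $p\mapsto p(\theta)-p(-\theta)$ on these polynomials is represented by a signed measure $\nu_+-\nu_-$ of total variation at most $2q^2|\theta|$. It annihilates constants, so $\nu_+$ and $\nu_-$ have the same mass $a\le q^2|\theta|$.

Let $Z_\pm$ have law $(\delta_{\pm\theta}+\nu_\mp)/(1+a)$. Their first $q$ moments agree. Expanding the likelihood ratios with respect to $\xi$ in Hermite polynomials bounds the total variation distance by
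$$\tfrac12\Big(\sum_{j>q}(\mathbb EZ_+^j-\mathbb EZ_-^j)^2/j!\Big)^{1/2}\le2^{(1-q)/2}.\qquad∎$$

**Lemma 3.** Let $g$ be supported in a dyadic cube $B$, and let $g_1,\dots,g_K$ be its translates to distinct cubes of the same level. Suppose that $\|g\|_\infty\lesssim1$, $\|g\|^2\lesssim1/n_T$, and $\|\sum\omega_ig_i\|_{H^m}\lesssim1$ for all $\omega\in\{-1,0,1\}^K$. Let $j^*\lesssim J$ be at least the level of $B$, with $\|g-\Pi_{j^*}g\|^2\lesssim1/n_S$. Put
$$\sigma_I=\min\{n_S^{-1/2},|I|^{1/2}\},\qquad N=1+\sum_{I\subset B,\ s_I>2^{-j^*}}\min\{1,\|\Delta_Ig\|/\sigma_I\}.$$
If $KN\lessapprox L$, then $\mathcal R_{\rm data}(\Theta_{\rm dy})\gtrapprox K\|g\|^2$.

*Proof.* Keep $K'=\lfloor K/J^{C}\rfloor$ of the cubes, with $C$ large. If $K'=0$, the bound $1/n_T$ suffices. Otherwise let $f_T=c\sum_{i\le K'}\omega_ig_i$, with independent uniform signs and a small constant $c$. We construct $f_S$ independently on each retained cube and set it to zero elsewhere.

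*The prior.* On $B$, with sign $\omega$, expand $c\,\Pi_{j^*}g=\sum\theta_\psi\psi$ in orthonormal bases of $\mathcal P_r$ on $B$ and of the spaces $W_I$. Let $a=c/J$. If $\psi\in W_I$ and $|\theta_\psi|\le a\sigma_I$, give $f_S$ the coefficient $a\sigma_IZ_\omega$. Here $Z_\omega$ is drawn independently from Lemma 2, with $\theta=\theta_\psi/(a\sigma_I)$ and $q$ a large multiple of $J$. Give $f_S$ coefficient zero on the other basis functions in the expansion. Finally, add $\omega c(g-\Pi_{j^*}g)$.

Then $\|f_S\|_\infty\lesssim aj^*+c$, so Assumption 1 holds for small $c$. The offset on $B$ lies in the span of the basis functions above. Its expected number of nonzero coefficients is at most some $\bar N\lessapprox N$. If the number exceeds $20\bar N$, which has probability at most $1/20$, reset the offset on $B$ to zero. Each nonzero coefficient requires at most $j^*$ splits of dyadic cubes. The whole offset therefore has $\lessapprox K'N$ cells, which is at most $L$ for large $C$.

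*Indistinguishability.* We compare the laws of the data when one sign is flipped and the others are fixed. The resets contribute at most $1/10$ to the total variation distance, so consider the construction without them.

By Bernstein's inequality, with probability at least $19/20$ every cube $I$ of level at most $j^*$ contains $\lesssim n_S|I|+J$ source points. On this event the vector $v=(a\sigma_I\psi(x_{S,i}))_i$ has $|v|^2\lesssim a^2J$, so $|v|\le1$. Condition on the design and replace the random coefficients one at a time. Adding an independent term cannot increase total variation. Lemma 2 therefore bounds the combined change by $n_S^{O(1)}2^{-q/2}\le1/20$.

It remains to flip the tail $c(g-\Pi_{j^*}g)$ in the source and $cg$ in the target. These Gaussian shifts cost, on average over the design,
$$\lesssim c\sqrt{n_S}\,\|g-\Pi_{j^*}g\|+c\sqrt{n_T}\,\|g\|\lesssim c .$$
The total variation distance is thus at most $1/2$. For any estimator $\hat f$, the sign of $\langle\hat f,g_i\rangle$ differs from $\omega_i$ with probability at least $1/4$. Each such error costs $c^2\|g\|^2$ on the corresponding cube. Summing over cubes proves the lemma. ∎

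**The bumps.** Take a B-spline of degree $r-1$ with equally spaced knots and support $[1/4,3/4]$. Convolve it with a smooth probability density rescaled to $[-t/8,t/8]$, and call the result $b_t$. Then $b_t$ is bounded, $\|b_t\|_2\asymp1$, and $\|b_t^{(j)}\|_2\lesssim t^{-(j-r+1/2)_+}$ for integers $j\le M$. The derivative $b_t^{(r)}$ is $O(1/t)$ and is supported on $r+1$ intervals of length $t/4$.

Given $k\ge1$ and $\eta>0$, take $K=\lfloor k\rfloor$ dyadic cubes of equal volume $\asymp1/k$. On each, place a rescaled copy $g_i$ of $\prod_lb_t(x_l)$ with $L_2$ norm $\eta$. If $m\ge r$ or $t=1$, then
$$\|g\|_\infty\lesssim\eta\sqrt k,\qquad\Big\|\sum\omega_ig_i\Big\|_{H^m}\lesssim\eta\,k^{1/2+m/d}\,t^{r-m-1/2}.\tag{9}$$
For integer $m$ this follows from disjointness of the supports, and for other $m$ by interpolation.

At depth $j$ below $B$, the function $g$ fails to lie in $\mathcal P_r$ on $\lesssim(t+2^{-j})2^{jd}$ cubes. Let $g^{(j)}$ be its piecewise $\mathcal P_r$ projection at that depth. By (4), for $I$ at depth $j$,
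$$\|\Delta_Ig\|\lesssim\eta\,t^{-1}2^{-j(r+d/2)},\qquad\|g-g^{(j)}\|^2\lesssim\eta^2t^{-1}2^{-2jr}.\tag{10}$$

**Theorem 1, choice of scales.** Use $(k,t)$ from Appendix A and $\eta=n_T^{-1/2}$. We may assume $k\ge1$. Both bounds in (9) are then $O(1)$. We claim that
$$k/t\le n_T,\qquad F:=\rho\,t^{2r+d-2}\ge1.\tag{11}$$
Both claims are clear if $t=1$. Otherwise (7) holds and $m>r$. Under (7), $k/t$ is monotone in $k$ and is at most $n_T$ at $k=1$ and at $k=k_T$. This proves the first claim.

For the second, put $A=kt^{1-d}$. Equations (7) and (8) give $A^{1+2m/d}F=n_St^{2m/d}$ and $AF^{d/(2r+d)}=L$. Hence
$$AF^{d/(2m+d)}\le k_S\le L=AF^{d/(2r+d)},$$
which forces $F\ge1$.

Let $j_0$ be the least integer with $2^{j_0(2r+d)}\ge\rho/t^2$, and put $N_0=t\,2^{j_0d}$. By (11) and (8), we have $j_0\lesssim J$, $2^{-j_0}\le t$, $N_0\ge1$ and $kN_0\lesssim L$. At each depth $j\le j_0$, the function $g$ fails to lie in $\mathcal P_r$ on $\lesssim N_0$ cubes.

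**Theorem 1, source hypothesis.** Take
$$f_T=c\sum_{i\le K'}\omega_ig_i,\qquad f_S=c\sum_{i\le K'}\omega_i(g_i-g_i^{(j_0)}),$$
with $K'=\lfloor K/J^C\rfloor$. If $K'=0$, the bound $1/n_T$ suffices. Otherwise the offset has $\lesssim K'JN_0$ cells, which is at most $L$ for large $C$. By (10), $\|f_S\|^2\lesssim c^2kN_0/n_S$. For small $c$, the hypothesis $h=0$ is therefore admissible for every $\omega$. Only the target sample carries information, and the sign argument of Lemma 3 gives $\mathcal R_{\rm hyp}\gtrapprox k/n_T$.

**Theorem 1, source data with $d\le2r$.** Truncate at the least depth $j_1$ with $2^{2j_1r}\ge\rho/t$. The tail condition of Lemma 3 holds by (10). By (11), cubes of depth at most $j_1$ satisfy $|I|^{-1}\lesssim k\rho/t\le n_S$, so $\sigma_I\asymp n_S^{-1/2}$.

Each depth $j\le j_0$ contributes $\lesssim N_0$ to $N$. Each depth $j>j_0$ contributes
$$\lesssim t\,2^{jd}\,2^{-(j-j_0)(r+d/2)}\le N_0,$$
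because $d\le2r$. Thus $KN\lessapprox L$, and Lemma 3 gives $\mathcal R_{\rm data}\gtrapprox k/n_T$.

**Theorem 2.** Fix $k\in[1,k_S]$. Take $t=1$ and
$$\eta^2=\min\{1/n_T,\ k^{-1-2m/d},\ \Gamma(k)/n_S\}.$$
Both bounds in (9) are $O(1)$. Define $u\ge1$ by $u^{2r}=n_S\eta^2$, and truncate at the least depth $j_1$ with $2^{j_1}\ge u$. The tail condition holds by (10). Since $d>2r$,
$$N\lesssim1+\sum_{j\le j_1}u^r2^{j(d/2-r)}\max\Big\{1,\sqrt{k2^{jd}/n_S}\Big\}\lesssim\max\big\{u^{d/2},\ u^d\sqrt{k/n_S}\big\}\le\frac Lk .$$
The last step is equivalent to $u^{2r}\le\Gamma(k)$. Lemma 3 gives $\mathcal R_{\rm data}\gtrapprox k\eta^2$, and we maximize over $k$. ∎

### C.2 Proof of the Upper Bounds

Put $u=s_I/s$. By (1) and (3), the term of (2) indexed by $Q$ is
$$\lesssim u^{r-d/2}\,s^r\|\mathsf DP_Qv\|_{2,Q}\lesssim u^{r-d/2}\|P_Qv\|.\tag{12}$$
So $w_{\psi,s}$ is a polynomial on each $Q$, and $\|w_{\psi,s}\|_\infty\lesssim u^r|I|^{-1/2}$. Every test function used with sample $p$ is therefore supported on a cube $I$ with $|I|\ge1/n_p$, and is bounded by $C|I|^{-1/2}$. Bernstein's inequality gives, for $x\ge1$,
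$$\mathbb P\big(|Y_p(\phi)-\langle f_p,\phi\rangle|>Cx/\sqrt{n_p}\big)\le2e^{-x}.$$

There are $n_S^{O(1)}$ tests. With probability at least $1-1/n_S$, the true pair satisfies all constraints with half the tolerance, so some listed pair remains. The complementary event contributes at most $4/n_S$ to the risk.

For the selected pair, put $g=\tilde f_T-f_T$, $z=\tilde f_S-f_S$ and $\zeta=z-g$. Then $\|P_Qg\|\lessapprox n_T^{-1/2}$ for every dyadic $Q$. For $|Q|<1/n_T$ this follows from $\|g\|_\infty\le2$. Given source data, we likewise have $\|P_Qz\|\lessapprox n_S^{-1/2}$ for every $Q$. Given a hypothesis, we have $\|z\|^2\lessapprox L/n_S$.

**Theorem 1.** At any level $j$, (5) gives $\|g\|^2\lessapprox2^{jd}/n_T+2^{-2jm}$. Hence $\|g\|^2\lessapprox\varepsilon_T$, using Step 2 alone. This covers $L\ge L_{\rm hyp}$.

If $L<L_{\rm hyp}$, apply Propositions 1 and 2 with the parameters of Appendix A. By (8),
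$$t^{1-1/\tau}k^{-r/d}L^{1/\tau}n_S^{-1/2}=\sqrt{k/n_T}.$$
When $d<2r$, (7) also gives $t^{m-r+1/2}k^{-m/d}=\sqrt{k/n_T}$. Thus $\|g\|^2\lessapprox(k+1)/n_T\asymp\Psi_{\rm hyp}$.

**Theorem 2.** Now $\tau>1$ and $m>r$. Let $j_S$ be the least level with $2^{j_Sd}\ge k_S$, and put $s_0=2^{-j_S}$.

*Step 1: one coefficient.* Take $I$ of level below $j_S$, a dyadic $s\in[2^{-J},s_0]$, and $u=s_I/s$. With $w=w_{\psi,s}$, write
$$\langle g,\psi\rangle=\langle z,w\rangle+\langle g,\psi-w\rangle-\langle\zeta,w\rangle .$$
The constraints on $\mathcal W$, together with (1) and (12), give
$$\|\Delta_Ig\|\lessapprox\frac{u^r}{\sqrt{n_S}}+u^{r-d/2}\sum_{Q\subset I,\ s_Q=s}(\beta_Q+\gamma_Q),\qquad\gamma_Q=s^r\|\mathsf DP_Q\zeta\|_{2,Q}.\tag{13}$$
The common refinement of two dyadic partitions has at most $2L$ cells. So $\gamma_Q\ne0$ for at most $2L$ cubes of each level.

*Step 2: total contamination.* Suppose first that $s^d\ge1/n_S$. By (3) and (4),
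$$\gamma_Q\lesssim\|P_Qz\|+\|P_Q(g-\Pi_Qg)\|\lesssim\|P_Qz\|+\|\mathsf Dg\|_{\tau,Q}.$$
Proposition 1 and Hölder's inequality give $\sum\gamma_Q\lessapprox L/\sqrt{n_S}$ over the whole level. By (5) and $m\ge d/2$,
$$\sum\beta_Q\lesssim s^{m-d/2}\le k_S/\sqrt{n_S}\le L/\sqrt{n_S}.$$

Suppose instead that $s^d<1/n_S$. Boundedness of $\zeta$ gives $\sum\gamma_Q\lesssim Ls^{d/2}$. Also $\sum_{Q\subset I}\beta_Q\lesssim u^{d/2}s^m\le u^{d/2}/\sqrt{n_S}$, so this contribution is absorbed by the first term of (13).

In both cases, (13) takes the form
$$\|\Delta_Ig\|\lessapprox\frac{u^r}{\sqrt{n_S}}\Big(1+N_{I,s}\min\big\{u^{-d/2},\ u^{-d}\sqrt{n_S|I|}\big\}\Big),\tag{14}$$
where the numbers $N_{I,s}\ge0$ sum to at most $L$ over the cubes $I$ of one level. Put $N_I=\sum_sN_{I,s}$.

*Step 3: choosing the fine scale.* Let $u$ be the least power of two with
$$u\ge s_I/s_0\qquad\text{and}\qquad u^d\ge\min\big\{N_I^2,\ N_I\sqrt{n_S|I|}\big\}.$$
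Then $\|\Delta_Ig\|\lessapprox u^r/\sqrt{n_S}$. If $s_I/u\ge2^{-J}$, this is (14). Otherwise $u\ge\sqrt{n_S}$, and it follows from $\|g\|\le2$.

Order the cubes of one level by decreasing $N_I$. The $i$-th has $N_I\lessapprox L/i$ and $|I|\le1/i$. Since also $\|\Delta_Ig\|^2\lessapprox1/n_T$,
$$\|\Delta_Ig\|^2\lessapprox\frac{(s_I/s_0)^{2r}}{n_S}+\frac1i\min\Big\{\frac i{n_T},\ \frac{i\,\Gamma(i)}{n_S}\Big\}.\tag{15}$$

*Step 4: summation.* By (4), and by (5) and (6) at level $j-l$,
$$\|g-\Pi_jg\|\lesssim2^{-jr}\|\mathsf Dg\|\lesssim2^{-lr}\big(\|g\|+2^{-(j-l)m}\big).$$
Taking $l$ to be a large constant gives $\|g\|\lesssim\|\Pi_jg\|+2^{-jm}$. For $j<l$ this is trivial.

Let $V=\Psi_{\rm data}-1/n_T$. The choice $k=k_S$ shows that $V\ge k_S/n_S=k_S^{-2m/d}$. Let $j$ be the least level with $2^{-2jm}\le V$, so $j\le j_S$.

Sum (15) over the levels below $j$. Because $d>2r$, the first terms sum to $\lesssim s_0^{-d}/n_S\lesssim V$. Every index $i$ that occurs satisfies $i^{-2m/d}>V$, so the definition of $V$ bounds the minimum in (15) by $V$. The second terms therefore sum to $\lessapprox V$. Finally, $\|\Pi_0g\|^2\lessapprox1/n_T$. Hence $\|g\|^2\lessapprox\Psi_{\rm data}$. ∎

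### C.3 Proof of Corollary 1

For $d\le2r$, part 1 is Theorem 1. For $d>2r$, the condition $L\ge L_*$ is equivalent to $\Gamma(k_T)\ge\rho$, and it gives $\Psi_{\rm data}\asymp\varepsilon_T$.

Suppose $x=L/L_*<1$. Then $\Gamma(k_T)\le x^{2r/d}\rho$. Put $y=\max\{k/k_T,k_T/k\}$. In the minimum defining $\Psi_{\rm data}$, one of the first two terms is at most $\varepsilon_T/y$, and the third is at most $\varepsilon_Tx^{2r/d}y$. The minimum is therefore at most $\varepsilon_Tx^{r/d}$. This proves part 1.

Part 2 follows from part 1 and Theorem 1, because $d/(4r)>d/(2r+d)$.

For part 3, the risk is nondecreasing in $L$, and at $L=k_S$ we have $k\Gamma(k)\le k_S$ for all $k\le k_S$. The lower bound combines $1/n_T$ with the classical rate for a zero offset and $n_S+n_T$ observations.

For part 4, the claim about $f_S$ was noted in Section 2. For the rate, use $k\Gamma(k)/n_S\le(k/n_S)^{1-3r/d}$ and balance this against $k^{-2m/d}$. ∎

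## D Proof of the Adaptive Rate (Theorem 3)

Split the target sample in half. On the first half, run Algorithm 1 for both classes, all $r\le M$, all powers of two $L'\le2n_S^{d+1}$, and all $m'$ in a grid of $[d/2,M]$. The grid has mesh at most $1/J$ and contains $d/2$ and the integers in that range. For each $m'$, also include the fit that omits Step 1. This gives $O(J^2)$ candidates, all bounded by one. Return the candidate with the least squared error on the second half.

Conditionally on the candidates, the excess squared loss of each has some mean $\Delta$ and satisfies Bernstein's moment condition with variance $\lesssim\Delta$. With probability at least $1-CJ^2e^{-x}$, every empirical excess loss is within $\Delta/2+Cx/n_T$ of its mean. The selected estimator therefore has risk at most a constant times that of the best candidate, plus $O(J/n_T)$.

The upper-bound proofs use only $m\ge d/2$, and their constants are uniform for $m\le M$. Round $m$ down to the grid. If $L\le n_S^{d+1}$, let $L'$ be the least power of two that is at least $\max\{L,n_S^{d/(2m'+d)}\}$. The resulting class contains the true one, and $L'\lesssim L$. The logarithms of both rates are $O(J)$-Lipschitz in $m$ and $O(1)$-Lipschitz in $\log L$ and $\log n_T$. Rounding and sample splitting thus change them by constant factors.

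If $L>n_S^{d+1}$, both rates are $\asymp\varepsilon_T$, which the fit without Step 1 attains. Since both rates are at least $1/n_T$, the cost of validation is absorbed in every case. ∎
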